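# A Short Proof of the Adaptive Risk Bound for Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guntuboyina, Lieu, Chatterjee and Sen proved a sharp oracle inequality for constrained trend filtering of every order $r\ge1$. It shows that the suitably tuned estimator has nearly parametric risk at discrete splines with few, well separated knots. We give a short, self-contained proof from two elementary lemmas. The first soft-thresholds the noise in a piecewise polynomial basis. The second is a summation by parts against an explicit function. No metric entropy, shape constrained cones or matrix inversions are needed. The argument also shows that one of the three terms in the original bound can be deleted, and it covers the penalized estimator.

**Keywords.** Discrete splines, interpolating vectors, multiwavelets, oracle inequality, soft thresholding, total variation regularization.

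## 1. Introduction

Suppose that we observe
$$Y=\theta^*+\sigma Z,\qquad Z\sim N_n(0,I_n),$$
and wish to estimate $\theta^*\in\mathbb R^n$, the values of a regression function on an equally spaced grid. The risk of an estimator is $R(\hat\theta,\theta^*):=n^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$, where $\|\cdot\|$ is the Euclidean norm.

Let $D^{(1)}\theta:=(\theta_2-\theta_1,\dots,\theta_n-\theta_{n-1})$, and let $D^{(l)}$ be the $l$-fold iterate of this operation. Fix $r\ge1$, and write $D:=D^{(r)}$ and $V^{(r)}(\theta):=n^{r-1}\|D\theta\|_1$. Trend filtering [11, 14, 16] has a constrained and a penalized form:
$$\hat\theta_V:=\operatorname*{argmin}_{\theta:\,V^{(r)}(\theta)\le V}\|Y-\theta\|^2,\qquad 
\hat\theta_\lambda:=\operatorname*{argmin}_{\theta\in\mathbb R^n}\Big(\tfrac12\|Y-\theta\|^2+\sigma\lambda V^{(r)}(\theta)\Big).$$

If $D\theta^*$ has $k$ nonzero entries and their positions are known, least squares has risk of order $\sigma^2(k+1)/n$. The main theorem of Guntuboyina, Lieu, Chatterjee and Sen [10, Theorem 2.2] is an oracle inequality for $\hat\theta_V$. It implies that, with good tuning and under a spacing condition, not knowing the positions costs only a factor $\log(en/(k+1))$.

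The proof in [10] is long. It covers a tangent cone by sets of nearly shape constrained vectors, and bounds their Gaussian widths using fat shattering dimensions, Dudley's integral and results on higher order convex sequences. It also needs the entrywise positivity of the inverse of a banded Toeplitz matrix. Shorter arguments were found later [13, 18], but they treat only small $r$, and for $r\ge2$ they lose a logarithm (see Remark 2.1). We know of no other proof of the full statement.

This paper proves the full statement, in a somewhat stronger form, by one argument for all $r$ and all knot configurations. The risk bound uses only linear algebra, calculus and the moments of a chi-squared variable.

Section 2 states the results and compares them with earlier work. Section 3 explains the method and the sources of its ingredients, and Section 4 records some by-products. Complete proofs are in Appendices A–C.

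## 2. Main Results

As in [10], we assume $n\ge2r$. The symbol $C_r$ stands for constants that depend only on $r$, and $a\lesssim b$ means $a\le C_rb$.

### 2.1. Results for the Constrained Estimator

Given $\theta\in\mathbb R^n$, let $t_1<\dots<t_k$ be the indices $j$ with $(D\theta)_j\ne0$. We call them the *knots* of $\theta$, and let $s_1,\dots,s_k\in\{-1,1\}$ be the signs of these entries. (The knots are labelled $j_i=t_i+1$ in [10].) Put
$$t_0:=0,\qquad t_{k+1}:=n-r+1,\qquad s_0=s_{k+1}:=0,\qquad L_i:=t_{i+1}-t_i\ge1 .$$
The lengths of the polynomial pieces are $n_0:=L_0+r-1$ and $n_i:=L_i$ for $1\le i\le k$. With $n_{i*}:=\min\{n_i,n/(k+1)\}$, the quantities used in [10] are
$$\delta_r^2(\theta):=n_{0*}^{1-2r}+n_{k*}^{1-2r}+\sum_{i=1}^{k-1}n_{i*}^{1-2r}\,\mathbf 1\{s_i\ne s_{i+1}\}$$
and
$$\Delta_r(\theta):=\frac{k+1}{n}\log\frac{en}{k+1}+\frac{\delta_r^2(\theta)}{n}\Big(\frac{n}{k+1}\Big)^{2r-1}\log\frac{en}{k+1}+\Big(\frac{\delta_r(\theta)}{\sqrt n}\Big)^{1/r}.$$
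We shall not need the middle term, so we define
$$\widetilde\Delta_r(\theta):=\frac{k+1}{n}\log\frac{en}{k+1}+\Big(\frac{\delta_r(\theta)}{\sqrt n}\Big)^{1/r}\le\Delta_r(\theta).$$

**Theorem 2.1.** *For all $r\ge1$, $V\ge0$ and $\theta^*\in\mathbb R^n$,*
$$R(\hat\theta_V,\theta^*)\le\inf_{\theta:\,V^{(r)}(\theta)=V}\Big(\frac1n\|\theta-\theta^*\|^2+C_r\sigma^2\widetilde\Delta_r(\theta)\Big).\tag{1}$$
*Moreover, for each $x>0$, with probability at least $1-e^{-x}$ the loss $n^{-1}\|\hat\theta_V-\theta^*\|^2$ is at most the right side of (1) plus $4\sigma^2x/n$.*

Replacing $\widetilde\Delta_r$ by the larger $\Delta_r$ gives Theorem 2.2 of [10] and its high probability version, Remark 2.3 there.

Following [10], we say that $\theta$ satisfies the *minimum length condition* with constant $c\in(0,1]$ if $n_i\ge cn/(k+1)$ for each $0\le i\le k$ with $s_i\ne s_{i+1}$. In that case
$$\delta_r^2(\theta)\le2c^{1-2r}(k+1)^{2r}n^{1-2r}.\tag{2}$$

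**Corollary 2.2.** *If $\theta^*$ has $k$ knots and satisfies the minimum length condition with constant $c$, then for every $V\ge0$,*
$$R(\hat\theta_V,\theta^*)\le\big(V-V^{(r)}(\theta^*)\big)^2+C_r\sigma^2\,\frac{k+1}{n}\Big(\log\frac{en}{k+1}+c^{-1+1/(2r)}\Big).$$

This contains [10, Corollary 2.3]. Because the middle term of $\Delta_r$ is gone, the power of $c$ no longer multiplies the logarithm. The rate is therefore unchanged for $c$ as small as $(\log\frac{en}{k+1})^{-2r/(2r-1)}$.

### 2.2. Results for the Penalized Estimator

**Theorem 2.3.** *For all $r\ge1$, $\lambda>0$ and $\theta^*\in\mathbb R^n$, and every $\theta\in\mathbb R^n$ with $k$ knots,*
$$R(\hat\theta_\lambda,\theta^*)\le\frac1n\|\theta-\theta^*\|^2+\frac{C_r\sigma^2}{n}\Big((k+1)\log\frac{en}{k+1}+\Big(\frac n{\lambda^2}\Big)^{1/(2r-1)}+n^{2r-2}\lambda^2\delta_r^2(\theta)\Big).$$
*In particular, if $\theta^*$ is as in Corollary 2.2 and $\lambda=\sqrt n\,(k+1)^{1/2-r}$, then*
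$$R(\hat\theta_\lambda,\theta^*)\le C_r\sigma^2\,\frac{k+1}{n}\Big(\log\frac{en}{k+1}+c^{1-2r}\Big).\tag{3}$$

**Remark 2.1** (Comparison to earlier work). The two closest papers both concern penalized estimators.

- Ortelli and van de Geer [13] introduced interpolating vectors for this problem. For $r\le4$ and pieces of comparable length, they obtain the rate in (3) with an extra factor $\log n$. For larger $r$ they propose a construction by derivative matching, and leave its required monotonicity unverified.
- Van de Geer [18], working with logistic loss, removes the extra logarithm for $r=1$ by entropy bounds and peeling.

Also for $r=1$, Genzel, März and Seidel [9] use a signal-dependent Haar basis to bound the squared Gaussian width of the tangent cone by order $k\log^2n$ when the jumps are separated. Chatterjee [6] derives fast rates from a pointwise minmax formula, which for $r\ge2$ describes a different estimator.

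For $r\ge2$, the penalized bound in [10, Corollary 2.11] has an additional term $\sigma^2(k+1)^{2r}/n$. No such term appears in (3). Our $\lambda$ differs from theirs, however, and we make no claim about the term for their choice.

## 3. Proof Ideas

Set $\gamma:=r-\frac12$ for the rest of the paper. Fix $\theta$ with $V^{(r)}(\theta)=V$, and let $\alpha:=\hat\theta_V-\theta$. As is standard (see Bellec [3]), it suffices to bound $\langle Z,\alpha\rangle$ by a random multiple of $\|\alpha\|$. We pass through the weighted variation
$$\sum_j\rho(j)^\gamma|(D\alpha)_j|,$$
where $\rho$ is a smooth version of the distance to the nearest knot, capped at a free level $m$. Up to multiples of $\|\alpha\|$, Lemma B.1 bounds $\langle Z,\alpha\rangle$ by the weighted variation. In the same sense, Lemma B.2 bounds the weighted variation by $m^\gamma(\|D\hat\theta_V\|_1-\|D\theta\|_1)$, which is nonpositive. The harmonic sum $\sum_j(1+\rho(j))^{-1}$ enters the cost of both steps and produces the logarithm.

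This two-step plan and the exponent $\gamma$ come from [13, 18]. Those papers build on Dalalyan, Hebiri and Lederer [7] and on the dual certificates of Candès and Fernandez-Granda [5]. For $r=1$, the uncapped weights and the harmonic sum already appear in [18]. Our contribution is a direct way to carry out each step for every $r$.

For the first step, we expand the noise in the discrete multiwavelets of Alpert and coauthors [1, 2]. We then soft-threshold it, in the spirit of Donoho and Johnstone [8]. The threshold on an interval $I$ is of order $(\rho/|I|)^{1/4}$, so it depends on position as well as scale. All sums over scales are then geometric, and no union bound is needed.

For the second step, we take as interpolating vector the product $p\,(m^\gamma-\rho^\gamma)$, where $p$ interpolates the signs smoothly and $|p|\le1$. The required pointwise bound can be read off from the product, so the monotonicity question of [13] does not arise. The function $p$ is used for another purpose in [10, proof of Lemma 2.7]. The function $\rho$ is a regularized distance of the kind in Stein [15, Chapter VI]. For $r=1$, a related separation of the weights from the unweighted problem appears in [17].

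## 4. Discussion

### 4.1. Weaker assumptions on the noise

The bounds in expectation use the law of $Z$ only through the second and tenth moments of $\|QZ\|$, for orthogonal projections $Q$ of rank at most $2r$. They therefore hold whenever $\mathbb E\langle Z,v\rangle^{10}\le K$ for all unit vectors $v$, with constants depending on $r$ and $K$. The coordinates need not be independent.

### 4.2. Weak sparsity

Suppose that $V>0$ and $V^{(r)}(\theta^*)\le V$. Use (4) below with $\theta=\theta^*$, and Lemma B.1 with the constant function $\rho\equiv m$. This gives
$$nR(\hat\theta_V,\theta^*)\lesssim\sigma^2(1+n/m)+\sigma m^\gamma Vn^{1-r}.$$
The choice $m=(\sigma n^r/V)^{2/(2r+1)}$ yields
$$R(\hat\theta_V,\theta^*)\lesssim\Big(\frac{\sigma^2V^{1/r}}n\Big)^{2r/(2r+1)}+\frac{\sigma^2}n .$$
This is the risk bound of [10, Theorem 2.1], without its logarithm.

## Appendix A: Preliminaries

We collect three standard facts, with proofs.

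**The basic inequality.** For any $\hat\theta$ and $\theta$, with $\alpha:=\hat\theta-\theta$, expanding the squares gives
$$\|\hat\theta-\theta^*\|^2-\|\theta-\theta^*\|^2=2\sigma\langle Z,\alpha\rangle-\|\alpha\|^2+2\langle Y-\hat\theta,\theta-\hat\theta\rangle .$$
If $\hat\theta=\hat\theta_V$ and $V^{(r)}(\theta)\le V$, the last inner product is nonpositive, because $\hat\theta_V$ is the projection of $Y$ onto a convex set containing $\theta$. Thus
$$\|\hat\theta_V-\theta^*\|^2-\|\theta-\theta^*\|^2\le2\sigma\langle Z,\alpha\rangle-\|\alpha\|^2.\tag{4}$$
If $\hat\theta=\hat\theta_\lambda$, then $Y-\hat\theta$ is a subgradient of $\sigma\lambda V^{(r)}$ at $\hat\theta$. Thus, for every $\theta$,
$$\|\hat\theta_\lambda-\theta^*\|^2-\|\theta-\theta^*\|^2\le2\sigma\Big(\langle Z,\alpha\rangle-n^{r-1}\lambda\big(\|D\hat\theta_\lambda\|_1-\|D\theta\|_1\big)\Big)-\|\alpha\|^2.\tag{5}$$

**Polynomial approximation.** For an interval $I\subseteq\{1,\dots,n\}$, let $\mathcal P_I$ be the space of vectors that vanish outside $I$ and agree on $I$ with a polynomial of degree less than $r$. Set $(D\alpha)_j:=0$ for $j>n-r$. Then
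$$\min_{\pi\in\mathcal P_I}\|\alpha\mathbf 1_I-\pi\|\le|I|^\gamma\sum_{j\in I}|(D\alpha)_j|.\tag{6}$$
If $|I|\le r$, the left side is zero. Otherwise let $\pi$ match $\alpha$ at the first $r$ points of $I$, and let $\beta$ be the restriction of $\alpha-\pi$ to $I$. For $0\le l<r$ the first entry of $D^{(l)}\beta$ vanishes, so
$$\|D^{(l)}\beta\|_\infty\le\|D^{(l+1)}\beta\|_1\le|I|\,\|D^{(l+1)}\beta\|_\infty .$$
Hence $\|\beta\|\le|I|^{1/2}\|\beta\|_\infty\le|I|^{r-1/2}\|D^{(r)}\beta\|_1$, which gives (6).

**Differences and derivatives.** Let $\nabla f(x):=f(x)-f(x-1)$. If $f$ is $C^r$ on $[x-r,x]$, then
$$|\nabla^rf(x)|^2\le\int_{x-r}^x|f^{(r)}(y)|^2\,dy.\tag{7}$$
Indeed, the fundamental theorem of calculus gives $\nabla^rf(x)=\mathbb Ef^{(r)}(x-S)$, where $S$ is a sum of $r$ independent uniform variables on $[0,1]$. The density of $S$ is at most $1$, so (7) follows from Jensen's inequality.

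## Appendix B: Proofs of the Main Results

For a function $\rho:\mathbb R\to[0,\infty)$, write
$$H(\rho):=\sum_{j=1}^n\frac1{1+\rho(j)} .$$
The following two lemmas are proved in Appendix C.

**Lemma B.1.** *Let $\rho:\mathbb R\to[0,\infty)$ be $1$-Lipschitz. There is a $1$-Lipschitz function $W:\mathbb R^n\to[0,\infty)$ with $\mathbb EW(Z)^2\lesssim1+H(\rho)$ such that, for all $z,\alpha\in\mathbb R^n$,*
$$\langle z,\alpha\rangle\le W(z)\|\alpha\|+\sum_j\rho(j)^\gamma|(D\alpha)_j| .$$

**Lemma B.2.** *Let $\theta\in\mathbb R^n$ have $k$ knots, and let $m>0$ be real. Define*
$$\rho(x):=\Big(\frac1m+\frac1{x-t_i}+\frac1{t_{i+1}-x}\Big)^{-1}\qquad\text{for }t_i<x<t_{i+1},\quad0\le i\le k,$$
*and $\rho(x):=0$ for all other real $x$. Then $\rho$ is $1$-Lipschitz and*
$$H(\rho)\lesssim(k+1)\log\frac{en}{k+1}+\frac nm .\tag{8}$$
*Moreover, there is a number $A\ge0$ with $A^2\lesssim m^{2r-1}\delta_r^2(\theta)+H(\rho)$ such that, for all $\alpha\in\mathbb R^n$,*
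$$\sum_j\rho(j)^\gamma|(D\alpha)_j|\le A\|\alpha\|+m^\gamma\big(\|D(\theta+\alpha)\|_1-\|D\theta\|_1\big).\tag{9}$$

### B.1. Proof of Theorem 2.1

Fix $\theta$ and $m>0$. Apply both lemmas with the same $\rho$, and put $U:=W(Z)+A$. Then, for all $\alpha\in\mathbb R^n$,
$$\langle Z,\alpha\rangle\le U\|\alpha\|+m^\gamma\big(\|D(\theta+\alpha)\|_1-\|D\theta\|_1\big),\tag{10}$$
and
$$\mathbb EU^2\lesssim(k+1)\log\frac{en}{k+1}+\frac nm+m^{2r-1}\delta_r^2(\theta).\tag{11}$$

Now suppose that $V^{(r)}(\theta)=V$, and take $\alpha=\hat\theta_V-\theta$. The last term of (10) is nonpositive, so (4) gives
$$\|\hat\theta_V-\theta^*\|^2-\|\theta-\theta^*\|^2\le2\sigma U\|\alpha\|-\|\alpha\|^2\le\sigma^2U^2.\tag{12}$$
Choose $m=(n/\delta_r^2(\theta))^{1/(2r)}$. The last two terms of (11) then both equal $n(\delta_r(\theta)/\sqrt n)^{1/r}$, so $\mathbb EU^2\lesssim n\widetilde\Delta_r(\theta)$. Taking expectations in (12) proves (1).

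For the probability statement we use Gaussian concentration [4, Theorem 5.6]: if $F$ is $1$-Lipschitz, then $F(Z)\le\mathbb EF(Z)+\sqrt{2x}$ with probability at least $1-e^{-x}$. With that probability, therefore, $U^2\le2\mathbb EU^2+4x$. By (12), this gives the asserted bound for each fixed $\theta$. The bounds are deterministic, so we may pass to the infimum along a sequence on which they decrease to it. ∎

### B.2. Proof of Corollary 2.2

Let $V^*:=V^{(r)}(\theta^*)$. If $V^*>0$, put $\beta:=\theta^*/V^*$. If $V^*=0$, let $\beta$ be a vector with $V^{(r)}(\beta)=1$ and a single knot, at $\lceil(n-r)/2\rceil$. In both cases $D\theta^*=V^*D\beta$ and $\|D\beta\|_1=n^{1-r}$. By (6), we may subtract a polynomial from $\beta$, leaving $D\beta$ unchanged, so that $\|\beta\|\le\sqrt n$.

Let $\theta:=\theta^*+(V-V^*)\beta$. Then $D\theta=VD\beta$, so $V^{(r)}(\theta)=V$. Also $n^{-1}\|\theta-\theta^*\|^2\le(V-V^*)^2$.

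If $V$ and $V^*$ are both positive, then $\theta$ has the knots and signs of $\theta^*$, and the claim follows from (1) and (2). Otherwise $\theta$ has at most one knot and all its pieces have length at least $n/4$, so $\widetilde\Delta_r(\theta)\lesssim n^{-1}\log(en)$. The claim again follows from (1), because $x\log(en/x)$ increases on $[1,n]$. ∎

### B.3. Proof of Theorem 2.3

Choose $m$ with $m^\gamma=n^{r-1}\lambda$. Then (5) and (10) give (12) with $\hat\theta_\lambda$ in place of $\hat\theta_V$. The first claim follows from (11), since $n/m=(n/\lambda^2)^{1/(2r-1)}$ and $m^{2r-1}=n^{2r-2}\lambda^2$. For (3), take $\theta=\theta^*$ and use (2). ∎

## Appendix C: Proofs of the Key Lemmas

### C.1. Proof of Lemma B.1

**Step I: an orthogonal decomposition.** Split $\{1,\dots,n\}$ into two intervals whose sizes differ by at most one. Split these in the same way, and continue until only singletons remain. Below, $I$ ranges over the intervals that get split, and $I',I''$ are the two parts of $I$. Each part has at most $2|I|/3$ points. Hence the sizes of the intervals containing a given $j$ decrease at least geometrically, with ratio $2/3$.

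Let $P_I$ be the orthogonal projection onto $\mathcal P_I$, and let $P:=P_{\{1,\dots,n\}}$. Since $\mathcal P_I\subseteq\mathcal P_{I'}\oplus\mathcal P_{I''}$, the operator
$$Q_I:=P_{I'}+P_{I''}-P_I$$
is an orthogonal projection of rank at most $2r$. The sum $P+\sum_IQ_I$ telescopes to $\sum_jP_{\{j\}}$, the identity. Therefore
$$\langle z,\alpha\rangle=\langle Pz,P\alpha\rangle+\sum_I\langle Q_Iz,Q_I\alpha\rangle,\qquad\|\alpha\|^2=\|P\alpha\|^2+\sum_I\|Q_I\alpha\|^2.\tag{13}$$
Also $Q_I\alpha=Q_I(\alpha\mathbf 1_I-\pi)$ for every $\pi\in\mathcal P_I$, so (6) gives
$$\|Q_I\alpha\|\le|I|^\gamma\sum_{j\in I}|(D\alpha)_j|.\tag{14}$$

**Step II: thresholding.** Put $\rho_I:=\min_{j\in I}\rho(j)$, and define
$$\tau_I:=\frac1{11}\Big(\frac{\rho_I}{|I|}\Big)^{1/4}\mathbf 1\{|I|\le\rho_I\},\qquad W(z):=\Big(\|Pz\|^2+\sum_I\big(\|Q_Iz\|-\tau_I\big)_+^2\Big)^{1/2}.$$
The function $W$ is $1$-Lipschitz by the triangle inequality and (13). Since $\|Q_Iz\|\le(\|Q_Iz\|-\tau_I)_+ +\tau_I$, the Cauchy–Schwarz inequality and (13) give
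$$\langle z,\alpha\rangle\le W(z)\|\alpha\|+\sum_I\tau_I\|Q_I\alpha\| .$$
Insert (14) in the last sum. The resulting coefficient of $|(D\alpha)_j|$ is
$$\sum_{I\ni j}\tau_I|I|^\gamma\le\frac{\rho(j)^{1/4}}{11}\sum_{I\ni j,\ |I|\le\rho(j)}|I|^{\gamma-1/4}\le\frac{\rho(j)^\gamma}{11}\sum_{l\ge0}\Big(\frac23\Big)^{l/4}\le\rho(j)^\gamma .$$
Here we used $\gamma-\frac14\ge\frac14$ and $(2/3)^{1/4}<10/11$. This proves the inequality of the lemma.

**Step III: the second moment of $W$.** We have $\mathbb E\|PZ\|^2=r$. Each $\|Q_IZ\|^2$ is chi-squared with at most $2r$ degrees of freedom. Use $(y-\tau_I)_+^2\le y^{10}/\tau_I^8$ when $|I|\le\rho_I$, and $(y-\tau_I)_+^2\le y^2$ otherwise. This gives
$$\mathbb E\big(\|Q_IZ\|-\tau_I\big)_+^2\lesssim\frac{|I|^2}{\max\{|I|,\rho_I\}^2}\le4\sum_{j\in I}\frac{|I|}{\max\{|I|,1+\rho(j)\}^2}.$$
The second inequality holds because $1+\rho(j)\le|I|+\rho_I$ for $j\in I$, by the Lipschitz property. For fixed $j$ and $b:=1+\rho(j)$, two geometric series give
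$$\sum_{I\ni j}\frac{|I|}{\max\{|I|,b\}^2}=\frac1{b^2}\sum_{I\ni j,\ |I|\le b}|I|+\sum_{I\ni j,\ |I|>b}\frac1{|I|}\le\frac6b .$$
Summing over $j$ shows that $\mathbb EW(Z)^2\lesssim1+H(\rho)$. ∎

### C.2. Proof of Lemma B.2

We call the open intervals $(t_i,t_{i+1})$ *gaps*.

**Step I: properties of $\rho$.** On a gap, $u:=1/\rho$ satisfies, for $l\ge1$,
$$|u^{(l)}(x)|\le l!\,\big((x-t_i)^{-l-1}+(t_{i+1}-x)^{-l-1}\big)\le l!\,u(x)^{l+1}.$$
In particular $|\rho'|=|u'|/u^2\le1$. As $\rho$ tends to zero at both ends of each gap, it is $1$-Lipschitz on $\mathbb R$.

By the chain and product rules, the $l$th derivative of $\rho^\gamma=u^{-\gamma}$ is a linear combination of terms $u^{-\gamma-h}u^{(l_1)}\cdots u^{(l_h)}$ with $l_1+\dots+l_h=l$. The coefficients depend only on $r$ and $l$. For $l\le r$, each term is at most $C_ru^{l-\gamma}$ in absolute value. So, on every gap,
$$|(\rho^\gamma)^{(l)}|\lesssim\rho^{\gamma-l}\qquad(0\le l\le r).\tag{15}$$

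The function $\rho$ vanishes at exactly $k+r$ of the points $1,\dots,n$. At the others we use $1/(1+\rho)\le u$, and obtain
$$H(\rho)\le k+r+\frac nm+2\sum_{i=0}^k\log(eL_i).$$
Since $\sum_iL_i\le n$, concavity of the logarithm gives (8).

**Step II: the interpolating vector.** Fix once and for all a smooth function $g:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$p(x):=\sum_{i=0}^k(s_{i+1}-s_i)\,g\Big(\frac{x-t_i}{L_i}\Big),\qquad q(x):=p(x)\big(m^\gamma-\rho(x)^\gamma\big).$$
The function $p$ is smooth, vanishes outside $(0,n-r+1)$, and satisfies $p(t_i)=s_i$. On the $i$th gap it is a convex combination of $s_i$ and $s_{i+1}$, so $|p|\le1$.

For each $1\le j\le n-r$, we claim that
$$\rho(j)^\gamma|(D\alpha)_j|+q(j)(D\alpha)_j\le m^\gamma\big(|(D\theta)_j+(D\alpha)_j|-|(D\theta)_j|\big).\tag{16}$$
At a knot $j=t_i$, the left side is $m^\gamma s_i(D\alpha)_j$, and (16) follows from the convexity of $|\cdot|$. At any other $j$, the right side is $m^\gamma|(D\alpha)_j|$. There (16) follows from $|q|\le m^\gamma-\rho^\gamma$, which holds because $|p|\le1$ and $\rho\le m$.

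Since $q$ vanishes at all integers outside $\{1,\dots,n-r\}$, summation by parts has no boundary terms:
$$\sum_{j=1}^{n-r}q(j)(D\alpha)_j=(-1)^r\sum_{j=1}^n\nabla^rq(j)\,\alpha_j .$$
Summing (16) over $j$ and applying the Cauchy–Schwarz inequality thus proves (9), with
$$A^2:=\sum_{j=1}^n|\nabla^rq(j)|^2 .$$

**Step III: the bound on $A$.** Write $q=m^\gamma p-f$, where $f:=p\rho^\gamma$.

On the $i$th gap, $|p^{(l)}|\lesssim L_i^{-l}$ for $0\le l\le r$, and $p$ is constant if $s_i=s_{i+1}$. By (7) and the inequality $n_{i*}\le rL_i$,
$$\sum_{j=1}^n|\nabla^rp(j)|^2\le r\int_{\mathbb R}|p^{(r)}|^2\lesssim\sum_{i:\,s_i\ne s_{i+1}}L_i^{1-2r}\lesssim\delta_r^2(\theta).\tag{17}$$

On the $i$th gap we also have $\rho\le L_i$, so $|p^{(l)}|\lesssim\rho^{-l}$. Leibniz's rule and (15) then give $|f^{(r)}|\lesssim\rho^{\gamma-r}=\rho^{-1/2}$ on every gap. Now fix $1\le j\le n$ and use the Lipschitz property of $\rho$.

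- If $\rho(j)>2r$, then $\rho\ge\rho(j)/2>0$ on $[j-r,j]$. This interval therefore lies in a gap, and (7) gives $|\nabla^rf(j)|^2\lesssim1/\rho(j)$.
- If $\rho(j)\le2r$, then $|f|\le(3r)^\gamma$ on $[j-r,j]$, so $|\nabla^rf(j)|\le2^r(3r)^\gamma$.

In both cases $|\nabla^rf(j)|^2\lesssim1/(1+\rho(j))$. Summing over $j$ and combining with (17) gives $A^2\lesssim m^{2r-1}\delta_r^2(\theta)+H(\rho)$. ∎
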